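# The Exact Expressive Power of Models of Cake-Cutting Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A cake-cutting protocol lets each of $n$ agents guarantee certain bounds on her envy, whatever the others do. Goldberg and Iaru used these bounds to compare *branch choice* (BC) protocols with *generalised cut and choose* (GCC) protocols.

We determine exactly which sets of bounds occur. We consider deterministic protocols of bounded length that allocate the whole cake, and agents who value every interval of positive length positively. For $n\ge3$, BC protocols realise precisely the $n$-tuples of nonempty, upward-closed, finite unions of rational polytopes. GCC protocols that can detect coinciding cuts realise precisely the tuples of nonempty, upward-closed, rational semilinear sets, closed or not. So do Robertson-Webb protocols whose referee uses no coordinates, while unrestricted Robertson-Webb protocols realise all tuples of nonempty upward-closed sets. The proof converts the Aziz-Mackenzie protocol to an envy-free BC protocol, answering a question of Goldberg and Iaru.

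For fixed $n\ge3$, we also find the worst-case size of the smallest equivalent BC protocol, when one exists. It is $2^{\Theta(s\log s)}$ for GCC protocols with $s$ nodes, and $2^{2^{\Theta(q)}}$ for coordinate-free Robertson-Webb protocols with $q$ queries.

## 1 Introduction

In cake-cutting, a divisible resource is shared among agents who disagree about the worth of its parts. Most general results are stated in the Robertson-Webb (RW) model [12], where a referee collects real numbers from the agents and computes a division. Two other models dispense with numerical reports. In the GCC protocols of Brânzei et al. [5], agents cut and take pieces, and the protocol branches on the order of the cuts. In the BC protocols of Goldberg and Iaru [7], an agent can only cut a prescribed piece or pick one of finitely many branches.

Call the set of simultaneous envy bounds that an agent can guarantee her *region*. Two protocols are *strongly envy-equivalent* if each agent has the same region in both. The main theorem of [7] is that BC and GCC protocols agree up to this equivalence, with GCC conditions read as depending on which pieces the agents selected. That theorem does not say what the common class is, or how it relates to the RW model. In particular, [7] asks whether the bounded envy-free protocol of Aziz and Mackenzie [2] can be put into BC form.

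We replace this comparison with a complete classification (Theorem 7). A region is always nonempty and upward closed. For $n\ge 3$ agents with strictly positive valuations, and bounded protocols that allocate the whole cake, the following table lists the only further restrictions.

| Model | Possible regions |
|---|---|
| BC | closed rational semilinear sets |
| GCC, as defined in [5] | all rational semilinear sets |
| RW, with a referee who uses no coordinates | all rational semilinear sets |
| RW, unrestricted | all sets |

In every row, the $n$ regions can be prescribed independently of each other. We also classify the first three rows for $n=2$, where there is one extra constraint.

The first two rows differ because the GCC protocols of [5] can test whether two cuts coincide. With such tests the equivalence in [7] no longer holds in general, and the classification identifies exactly the protocols for which it does.

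The main step is a simulation of arbitrary bounded RW protocols by BC protocols, using at most two cuts per query (Theorem 4). We then determine the cost of converting to BC form for fixed $n\ge3$, up to constants in the exponent (Theorem 12). We also give explicit GCC protocols that need exponentially large BC trees even for two agents (Theorem 11).

### 1.1 Related Work

The closest work is [7]. From it we take the BC model, the notion of equivalence, and two devices: splitting a cut into a choice of piece followed by a cut in that piece, and signalling a branch with a dummy action. Some conversions in [7] enlarge the tree factorially, but that paper gives no lower bound that applies to all equivalent protocols.

Brânzei et al. [5] describe the GCC and RW models as incomparable, since their instructions do not translate into each other. Our comparison concerns guarantees instead. They also observed that strict comparisons can prevent an agent from attaining her optimum, which is the effect that separates our first two rows.

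Aziz and Mackenzie [2] gave the first bounded envy-free RW protocol for every $n$. Recent preprints give much smaller bounds [13, 11], down to $O(n^6\log n)$ queries [1]. We use such a protocol as a black box.

Bertram, Lai and Hsu [3] express envy-freeness of truthful executions in linear real arithmetic. They build on an observation of Kurokawa, Lai and Procaccia [8], that any execution can be reproduced with simple valuations. We use both ideas, in a setting where the other agents are adversarial.

Lohr [9] showed that $q$ cuts can achieve two-agent ratios with denominators doubly exponential in $q$. Brandl and Mackenzie [4] extended his corresponding lower bound to general protocols. Section 3.4 uses a construction in the spirit of Lohr's. Our way of combining regions borrows the idea of singling out a lone dissenter from implementation theory [10].

## 2 Background

### 2.1 Setting

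The agents form a set $N=\{1,\dots,n\}$, with $n\ge2$. A *valuation* is a nonatomic probability measure on $[0,1]$. It is *hungry* if every interval of positive length has positive value. An *allocation* $(X_1,\dots,X_n)$ partitions the whole cake into finite unions of intervals, ignoring endpoints. The *share vector* of agent $i$ is $z=(V_i(X_1),\dots,V_i(X_n))$.

A *protocol* is a deterministic game of perfect information, with a bounded number of moves, that ends in an allocation. Agent $i$, with a given valuation, can *force* a set $K$ if she has a strategy that puts her share vector in $K$ against all moves of the others. If she cannot, then by backward induction the others jointly have a strategy that keeps it outside $K$.

The *marks* at any stage are $0$, $1$ and the cut points so far. A *cell* is an interval between consecutive distinct marks.

### 2.2 Three Models

A **BC protocol** is a finite tree. At a cut node, a specified agent cuts a specified piece of the current partition. She may cut at an endpoint, creating a piece of length zero. At a choose node, a specified agent selects a child. A leaf assigns each piece to an agent.

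A **GCC protocol** is also a finite tree. A cut node or choose node has at most one child, and offers an agent a set of intervals whose endpoints are named marks. She selects one, and cuts it or takes it respectively. The intervals may contain earlier cuts. An if-else node branches on an arbitrary condition on the earlier selections and on the order of the marks, where, as in [5], the order distinguishes $<$, $=$ and $>$. We require every play to end in an allocation. As in [7], the size of a tree is its number of nodes.

In an **RW protocol**, a referee asks a bounded number of queries and then announces an allocation. The query $\mathrm{Eval}_i(x,y)$ asks for $V_i([x,y])$. The query $\mathrm{Cut}_i(x,\alpha)$ asks for a point $y$ with $V_i([x,y])=\alpha$, or a report that there is none. Each action of the referee is an arbitrary function of the earlier answers. To view this as a game, we let an agent give any answer such that all her answers so far are true of some hungry valuation.

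An RW protocol is **ordinal** if the referee uses no coordinates. Precisely, the points in his queries and allocation are named marks, and his actions depend on the points returned by Cut queries only through the order of the marks. He may still compute arbitrarily with answers to Eval queries.

### 2.3 Equivalence of Protocols

For $M\in[0,1]^{N\setminus\{i\}}$, let

$$E_i(M)=\{z : z_j-z_i\le M_j\text{ for all }j\ne i\}.$$

The *region* $G_i(\mathcal P)$ is the set of $M$ such that, for every hungry valuation, agent $i$ can force $E_i(M)$ in $\mathcal P$. The tuple of regions is the *profile* of $\mathcal P$. A bound $M_j=1$ is vacuous, so strong envy-equivalence means equality of profiles.

Every region is an *upper set*: it is nonempty, and it is closed under increasing coordinates within the cube. A region is *full* if it is the whole cube, which means that the agent can guarantee to envy nobody.

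Two protocols have the *same guarantees* if each agent, with each hungry valuation, can force the same sets in both. This implies strong envy-equivalence.

A set is *semilinear* if it is defined by a finite Boolean combination of linear inequalities with rational coefficients. We use quantifier elimination for real addition [6]: every set defined by a first-order formula over $(\mathbb R,+,<,0,1)$ is semilinear, and the truth of sentences over this structure is decidable.

## 3 A Classification of Cake-Cutting Protocols

Section 3.1 places the models in a common framework. Section 3.2 simulates RW protocols by BC protocols. Section 3.3 proves the classification, and Section 3.4 bounds the size of equivalent BC protocols.

### 3.1 Trees with Weak and Strict Cuts

By a *tree* we now mean a BC tree of bounded depth in which a choose node may have any nonempty set of children, possibly infinite. A tree $T$ is played by default under the *weak rule*, which allows cuts at endpoints. We write $T^\circ$ for the same tree under the *strict rule*, which requires each cut to be interior to its piece.

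Let $w$ list the values of the current pieces to agent $i$. Write $w[t,\lambda]$ for the vector obtained by replacing $w_t$ with the two entries $\lambda w_t$ and $(1-\lambda)w_t$. Put $\Lambda=[0,1]$ under the weak rule and $\Lambda=(0,1)$ under the strict rule. For each node $v$, define $W^i_v(K)$ as follows.

- At a leaf, $w\in W_v^i(K)$ if the resulting share vector lies in $K$.
- At a choose node, $w\in W_v^i(K)$ if $w\in W_{v'}^i(K)$ for some child $v'$ when $i$ controls $v$, and for every child otherwise.
- At a cut node for piece $t$, with child $v'$, we have $w\in W_v^i(K)$ if $w[t,\lambda]\in W_{v'}^i(K)$ for some $\lambda\in\Lambda$ when $i$ controls $v$, and for every $\lambda\in\Lambda$ otherwise.

The legal cuts produce exactly the vectors $w[t,\lambda]$ with $\lambda\in\Lambda$. This holds for every valuation under the weak rule, and for every hungry valuation under the strict rule. In these cases, by induction, $i$ can force $K$ if and only if $(1)\in W^i_{\mathrm{root}}(K)$. In particular, *what she can force does not depend on her valuation*.

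**Lemma 1.** *Every tree can be pruned to a finite tree with the same guarantees under each rule.*

*Proof.* Working upwards, keep at each choose node one child from each isomorphism class of already pruned subtrees, regarding children as unordered. This changes no set $W_v^i(K)$.

For each $h$ and $m$, there are only finitely many pruned trees of depth at most $h$ that start with $m$ pieces, up to isomorphism. This follows by induction on $h$, as in the usual count of logical formulas of bounded quantifier rank. There are $n^m$ leaves. A cut node is specified by an agent, a piece and a tree of smaller depth. A choose node is specified by an agent and a *set* of trees of smaller depth. Hence every node of the pruned tree has finitely many children. ∎

**Lemma 2.** *Let $T$ be a finite tree.*

1. *The regions $G_i(T)$ and $G_i(T^\circ)$ are semilinear.*
2. *If $K$ is closed and a hungry agent $i$ can force $K$ in $T^\circ$, then $i$ can force $K$ in $T$ with any valuation.*
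3. *$G_i(T)$ is the closure of $G_i(T^\circ)$.*

*Proof.* Write a split as $(u,w_t-u)$, with $0\le u\le w_t$ or $0<u<w_t$ according to the rule. The recursion for $W^i_{\mathrm{root}}(E_i(M))$ is then a first-order formula of real addition with free variables $M$. This proves part 1.

Let $f$ be a continuous function of the share vector, and define $g_v(w)$ recursively. At a leaf it is the value of $f$. At any other node it is the minimum, if $i$ moves, or the maximum, if another agent moves, over the children or over $\lambda\in[0,1]$. By compactness, these extrema exist and every $g_v$ is continuous. Put $g=g_{\mathrm{root}}(1)$.

In $T$, agent $i$ can force $f\le a$ exactly when $g\le a$. By continuity, a strict inequality achieved by some $\lambda\in[0,1]$ is also achieved by some $\lambda\in(0,1)$. So, by induction, in $T^\circ$ she can force $f<a$ if $g<a$, and the others can force $f>a$ if $g>a$. Taking $f$ to be the distance to $K$ proves part 2.

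For part 3, take $f(z)=\max_{j\ne i}(z_j-z_i-M_j)$. The resulting $g(M)$ is $1$-Lipschitz in the maximum norm. Therefore $G_i(T)=\{M:g(M)\le0\}$ is closed, and it contains $G_i(T^\circ)$. If $g(M)\le 0$, then for every $\varepsilon>0$ the vector with coordinates $\min(M_j+\varepsilon,1)$ belongs to $G_i(T^\circ)$. ∎

**Lemma 3.**

1. *Every GCC protocol and every ordinal RW protocol has the same guarantees as $T^\circ$ for some finite tree $T$. For a GCC protocol with $s$ nodes, $T$ has $2^{O(s\log s)}$ nodes. For an ordinal RW protocol with $q$ queries, $T$ has depth at most $2q$ and at most $q$ cuts on each path.*
2. *If $T$ is a finite tree of depth $d$, then each of $T$ and $T^\circ$ has the same guarantees as an ordinal RW protocol with $O(d)$ queries.*
3. *Every protocol with at most continuum many moves at each position has the same guarantees as an RW protocol.*
4. *Every BC protocol has the same guarantees as a GCC protocol.*

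*Proof.* In each construction, the agent whose turn it is can produce exactly her legal moves in the original game, whatever the others do. Thus forcing strategies transfer, and so do strategies of the others that prevent forcing.

**Part 1.** The pieces of $T$ are the cells. To place a point, the agent first chooses an existing mark or a cell, and in the second case she makes a strict cut in that cell. The path from the root therefore determines the order of the marks, including equalities.

For a GCC protocol, we also record each selection of an interval as a branch choice. The path then determines all if-else conditions and the final owner of each cell. The depth is $O(s)$. Each node has $O(s^3)$ children, since there are $O(s^2)$ named intervals and $O(s)$ marks and cells.

For an ordinal RW protocol, we make every answer other than a point a branch choice. The path then determines the referee's next action. It also determines which answers are legal. Indeed, two legal histories with the same path are related by an increasing homeomorphism of $[0,1]$, which carries the hungry valuations consistent with one history to those consistent with the other. Homeomorphisms fixing all marks likewise show that if one interior point of a cell is a legal answer, then all are. We offer just the legal options and apply Lemma 1.

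**Parts 2 and 3.** The referee can offer agent $i$ any nonempty set $A$ of at most continuum many options, as follows. Let $[0,t]$ be the first cell. He asks another agent $j$ for $b=\mathrm{Eval}_j(0,t)$ and $y=\mathrm{Cut}_j(0,b/2)$, so that $0<y<t$. He then asks $i$ for $\mathrm{Eval}_i(0,t)$ and $\mathrm{Eval}_i(0,y)$. No earlier answer of $i$ involves a point of $(0,t)$, so she can make the ratio of the second answer to the first any number in $(0,1)$. A surjection from $(0,1)$ to $A$ decodes her choice. This proves part 3.

An ordinal referee simulates choose nodes in the same way. For a cut node, he offers the permitted marks and the cells inside the prescribed piece, taking account of all auxiliary marks, including $y$. If the agent chooses a cell $[x,x']$, he asks her for $b=\mathrm{Eval}_i(x,x')$ and then for $\mathrm{Cut}_i(x,b/2)$. The legal answers to the last query are exactly the interior points of that cell.

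**Part 4.** Replace each choice by a sequence of binary choices of the same agent. To make a binary choice, she places two points $x,y$ in $[0,1]$, and an if-else node tests $x<y$. These points are ignored afterwards. Leaves become sequences of choose nodes that each offer one interval. ∎

### 3.2 Converting Robertson-Webb Protocols to BC Protocols

The next theorem allows any referee, ordinal or not, and its hypothesis concerns truthful answers only. The idea is to run the referee on an imaginary cake, whose cells correspond to the pieces of the real one.

**Theorem 4.** *Let $K_1,\dots,K_n$ be closed sets. Suppose that an RW protocol $\mathcal R$ uses at most $q$ queries and that, whenever hungry agents answer truthfully, each agent $i$ obtains a share vector in $K_i$. Then there is a BC protocol with at most $2q$ cuts on each path in which each agent $i$ can force $K_i$, with any valuation.*

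*Proof.* **Construction.** We build a tree $T$, to be played under the strict rule. A node at which the real cake has $m$ pieces records three things:

- a partial run of $\mathcal R$;
- a partition of the imaginary cake into $m$ cells;
- a table of positive numbers $a_{jt}$, for $j\in N$ and $1\le t\le m$, whose rows sum to $1$.

A tuple of hungry valuations on the imaginary cake *fits* the table if agent $j$ values cell $t$ at $a_{jt}$, for all $j$ and $t$. We maintain the invariant that every recorded answer is the true answer for every fitting tuple.

To *refine* cell $t$ at an interior point, we split the imaginary cell there, and the agent being queried cuts real piece $t$. Each agent $j$ then announces a number $\lambda_j\in(0,1)$ at a choose node. Her entry $a_{jt}$ is replaced by $\lambda_ja_{jt}$ and $(1-\lambda_j)a_{jt}$. A tuple that fits the new table also fits the old one.

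When $\mathcal R$ queries agent $j$, we first refine at each point in the query that is not already a cell endpoint. The answer to an Eval query can now be read from the table. For a Cut query, the table shows that there is no answer, or that the answer is a particular cell endpoint, or that it is interior to a particular cell. The first two cases are answered directly. In the third, the table determines the fraction $\lambda\in(0,1)$ of $j$'s value for the cell that lies to the left of the answer. We refine that cell at its midpoint, with $\lambda_j=\lambda$ prescribed instead of announced, and return the midpoint. The invariant is preserved.

Every table has a fitting tuple, so every recorded run is a genuine run of $\mathcal R$. It therefore stops after at most $q$ queries and $2q$ refinements, with an allocation $Y$ of the imaginary cake. In each cell $t$, select an interval $J_t$ of positive length that $Y$ gives to a single agent. The leaf assigns real piece $t$ to that agent.

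**Correctness.** Let agent $i$ be hungry. When $\lambda_i$ is prescribed, she cuts the real piece at that fraction of its value. At every other refinement she announces the true fraction, which lies in $(0,1)$ because the cut is strict. Whatever the others do, row $i$ then always lists her true values for the real pieces.

At the leaf, take $0<\delta<1$. Define a valuation for each agent $j$ by spreading $(1-\delta)a_{jt}$ uniformly over $J_t$ and $\delta a_{jt}$ uniformly over cell $t$, for every $t$. This tuple is hungry and fits the table, so $\mathcal R$ outputs $Y$ on it. Hence $i$'s share vector for $Y$ under this tuple lies in $K_i$. As $\delta\to0$, that vector tends to her real share vector, which therefore lies in the closed set $K_i$.

Thus each $i$ can force $K_i$ in $T^\circ$. Lemma 1 makes $T$ finite, and Lemma 2(2) completes the proof. ∎

Aziz and Mackenzie [2] proved that, for every $n$, there is a deterministic RW protocol that finds a complete envy-free allocation with a number of queries bounded in terms of $n$ alone. Taking $K_i=E_i(0)$ answers the question raised in [7].

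**Corollary 5.** *For every $n$ there is a BC protocol $\mathcal F$ in which every region is full.*

If we start from the protocol in the preprint [1], then $\mathcal F$ makes $O(n^6\log n)$ cuts on each path, though its tree may be very large. Below we need only the existence of $\mathcal F$.

### 3.3 The Classification

We first realise the region of one agent, with no regard for the others.

**Lemma 6.** *Let $G\subseteq[0,1]^{N\setminus\{i\}}$ be an upper set. There is an RW protocol $\mathcal P$ with $G_i(\mathcal P)=G$. If $G$ is semilinear, there is such a GCC protocol. If $G$ is semilinear and closed, there is such a BC protocol.*

*Proof.* Fix an agent $i'\ne i$.

**Semilinear sets.** Partition the cube according to the signs ($-$, $0$ or $+$) of the affine functions defining $G$ and the cube. This expresses $G$ as the union of the relative interiors of finitely many polytopes with rational vertices. If $G$ is closed, it is also the union of the polytopes themselves. Choose a positive integer $D$ such that $D(1-\mu_j)/2$ is an integer for every vertex $\mu$ and every $j$.

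Consider the following BC protocol.

1. Agent $i$ chooses one of the polytopes. Let its vertices be $\mu^1,\dots,\mu^r$.
2. She cuts the cake into $r$ blocks, and each block into $D$ slices.
3. Agent $i'$ chooses an agent $j\ne i$, and chooses $D(1-\mu^t_j)/2$ slices from each block $t$. These slices go to $i$, and all the others go to $j$.

Suppose that $i$ values the blocks at $w_1,\dots,w_r$, and put $\mu=\sum_t w_t\mu^t$. If she cuts each block into slices of equal value, she receives exactly

$$\sum_t w_t\,\frac{1-\mu_j^t}{2}=\frac{1-\mu_j}{2}.$$

Her envy is then $\mu_j$ towards $j$ and zero towards everyone else, so she forces $E_i(\mu)$. Conversely, however she slices the blocks, $i'$ can name any $j$ and choose the slices she values least. She then receives at most $(1-\mu_j)/2$, and envies $j$ by at least $\mu_j$.

So she can force $E_i(M)$ exactly when $M\ge\mu$ for some $\mu$ that she can produce. She can produce precisely the points of the polytopes. If $G$ is closed, her region is therefore $G$.

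If $G$ is not closed, write the protocol in GCC form using Lemma 3(4), and test after step 2 whether some block has length zero. If so, run the *penalty*: $i'$ chooses an agent $j\ne i$, who receives the whole cake. In the penalty, $i$ can force $E_i(M)$ only for $M=(1,\dots,1)$, which already lies in $G$. A hungry agent avoids the penalty exactly when all $w_t$ are positive. The convex combinations of the vertices with positive weights form the relative interior of the polytope. Her region is again $G$.

**Arbitrary sets.** Agent $i$ chooses $\mu\in G$, agent $i'$ chooses $j\ne i$, and then $i$ chooses $x\in[0,1)$. She receives the arc of length $(1-\mu_j)/2$ that starts at $x$, taken modulo $1$. Agent $j$ receives the rest.

By Fubini's theorem, the average over $x$ of the value of this arc equals its length. So, with any valuation, she can force $E_i(\mu)$. With the uniform valuation, her envy towards $j$ is exactly $\mu_j$ for every $x$. Her region is therefore $G$, and Lemma 3(3) gives an RW protocol. ∎

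**Theorem 7.** *Let $n\ge3$, and let $G_i\subseteq[0,1]^{N\setminus\{i\}}$ be an upper set for each $i\in N$. With regions defined over hungry valuations, the tuple $(G_1,\dots,G_n)$ is:*

- *(a) the profile of a BC protocol if and only if every $G_i$ is semilinear and closed;*
- *(b) the profile of a GCC protocol if and only if every $G_i$ is semilinear, and likewise for ordinal RW protocols;*
- *(c) always the profile of an RW protocol.*

*For $n=2$, statements (a) and (b) hold with the additional condition that $G_1$ or $G_2$ is full.*

*Proof.* Necessity in (a) follows from Lemma 2. Necessity in (b) follows from Lemmas 2(1) and 3(1).

For sufficiency with $n\ge3$, let $\mathcal P_i$ be the protocol of the appropriate kind from Lemma 6, so that $G_i(\mathcal P_i)=G_i$. Each agent in turn names an agent. If some $i$ has been named by all agents other than $i$, we run $\mathcal P_i$. Otherwise we run $\mathcal F$. There cannot be two such agents, since a third agent would have had to name both.

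Suppose that $M\in G_i$. By naming herself, agent $i$ rules out every $\mathcal P_j$ with $j\ne i$. She can force $E_i(M)$ in both remaining cases, $\mathcal P_i$ and $\mathcal F$. Conversely, the others can always bring about $\mathcal P_i$ by all naming $i$. Thus her region in the combined protocol is exactly $G_i$.

If all $\mathcal P_i$ are BC protocols, so is the combined protocol. If they are GCC protocols, we express the vote and $\mathcal F$ in GCC form as in Lemma 3(4). Parts 1 and 2 of Lemma 3 then also give an ordinal RW protocol with this profile. For (c), we apply Lemma 3(3) to the combined protocol.

Now let $n=2$. Take a finite tree under either rule, and give both agents the uniform valuation. Either agent 1 can force $z_1\ge1/2$, or agent 2 can force $z_2>1/2$. What an agent can force in a tree does not depend on her hungry valuation, so one region is full. By Lemma 3(1), this applies to all three models in (a) and (b).

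Conversely, suppose that $G_2$ is full, the other case being symmetric. Let agent 2 choose between $\mathcal F$ and $\mathcal P_1$. This gives the profile $(G_1,G_2)$, and it is expressed in each model as above. ∎

**Corollary 8.** *For every $n\ge2$ and hungry agents, GCC protocols and ordinal RW protocols represent the same class up to strong envy-equivalence. A protocol of either kind is strongly envy-equivalent to a BC protocol if and only if its regions are closed.*

**Remark 1.** Hungriness is needed only for necessity in (b). Regions of BC protocols are the same over all valuations, and the forcing strategies in our constructions work for all valuations. In particular, taking $G_1=(0,1]^{n-1}$ and all other regions full gives a GCC protocol with no BC equivalent under either convention. This protocol tests whether cuts coincide. The conversion in [7] covers conditions determined by which pieces were selected, and (a) describes the profiles of that class.

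**Remark 2.** Strong envy-equivalence of two given BC protocols is decidable, since the proof of Lemma 2(1) expresses it as a sentence of real addition.

### 3.4 The Cost of Conversion

Throughout this section $n$ is fixed, and implied constants may depend on it. We begin by showing that a small BC tree cannot encode a very small positive entitlement.

**Lemma 9.** *Suppose that a BC protocol has $C$ cut nodes in its whole tree. If agent $i$ can force $z_i>0$, then she can force $z_i\ge1/(C+1)$.*

*Proof.* Put $\delta=1/(C+1)$. For a piece $t$ at a node $v$, let $h(v,t)$ be one plus the number of nodes in the subtree rooted at $v$ that cut this piece or a part of it. We prove the following claim by induction from the leaves.

> If $w'\in W_v^i(\{z_i>0\})$, and $w_t\ge\delta h(v,t)$ whenever $w'_t>0$, then $w\in W_v^i(\{z_i\ge\delta\})$.

At a leaf, $i$ receives some piece with $w'_t>0$, and this piece has $w_t\ge\delta$. At a choose node, $h$ cannot increase on passing to a child, so the induction hypothesis applies to every child that is winning for $w'$.

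At a cut node for piece $t$, with child $v'$, we have

$$h(v,t)=h(v',t)+h(v',t+1),$$

and $h$ is unchanged for the other pieces. If $w'_t=0$, every split preserves the hypotheses. So suppose that $w'_t>0$. If $i$ cuts, she splits $w_t$ in proportion to the two summands, and we split $w'_t$ by a winning move. If another agent cuts, at least one new piece has value at least $\delta$ times its summand. We put all of $w'_t$ on that piece, which is a legal move for that agent under the weak rule. In both cases the hypotheses hold at $v'$.

The lemma is the claim at the root, with $w=w'=(1)$. ∎

In contrast, a GCC protocol can follow a path through a large tree without branching along the way.

**Lemma 10.** *Let $T$ be a BC protocol of depth at most $d$ in which only agents 1 and 2 move. Suppose that every choose node has two children, except that the root may be a choose node of agent 1 with at most $d!$ children. Then there is a GCC protocol with $O(d)$ nodes in which agent 1 has region $G_1(T)$ and all other regions are full.*

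*Proof.* **Construction.** If the root is exceptional, agent 1 places $d$ points in $[0,1]$. Their order, with ties broken by time, selects a child through a fixed surjection.

There follow $d$ rounds, in each of which agents 1 and 2 each place two points in $[0,1]$. A round encodes one move of $T$, as follows. Let $x,y$ be the points of the agent who controls the current node. At a choose node, the truth of $x<y$ selects the child. At a cut node, the cut is the point of the prescribed piece nearest to $x$, which is either $x$ or an earlier mark. All other points are ignored, as are all rounds after a leaf is reached.

So far the GCC tree is a single path. The order of the marks determines the resulting allocation $X$ of $T$, which consists of at most $d+1$ intervals between marks.

Agent 1 now cuts the cake from left to right into $n(d+1)$ intervals. These are intended for agents $1,\dots,n,1,\dots,n,\dots$ in turn. Using intervals of length zero, she can always reproduce $X$. One if-else node tests whether she has done so, which depends only on the order of the marks. If she has, the intervals are handed out. Otherwise we run the penalty from Lemma 6, with $i=1$ and $i'=2$.

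Finally, before all this, each agent other than 1 is offered the option of running $\mathcal F$ instead. This adds a constant number of nodes.

**Correctness.** The initial option makes the other regions full and does not change the region of agent 1. If $M\in G_1(T)$, she follows her strategy for $T$ and reproduces $X$. If $M\notin G_1(T)$, then $M\ne(1,\dots,1)$. Agent 2 follows a strategy that prevents $E_1(M)$ in $T$, and can also prevent it in the penalty. ∎

Call a BC protocol a *duel* if only agents 1 and 2 move or receive cake, and all its choose nodes have two children. Its *value* $p$ is the largest share that agent 1 can force. By the proof of Lemma 2, this exists, and agent 2 can hold her to at most $p$. When the duel is run on a piece worth $w$ to her, both bounds become $pw$. We use two operations on duels.

- **Exchange.** Swapping the roles of the two agents gives a duel of value $1-p$.
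- **Combination.** Take duels of positive values $p_1$ and $p_2$. Agent 1 cuts the cake in two. Agent 2 either keeps the right piece and starts the first duel on the left piece, or keeps the left piece and starts the second duel on the right piece. The value is $p=\max_\lambda\min(\lambda p_1,(1-\lambda)p_2)$, so $1/p=1/p_1+1/p_2$. The depth is two more than the larger of the two depths.

Giving everything to agent 1 is a duel of value $1$. Balanced combinations therefore give a duel of value $1/a$ and depth at most $2\lceil\log_2a\rceil$, for every positive integer $a$.

**Theorem 11.** *Fix $n\ge2$. For every $k\ge2$ there is a GCC protocol with $O(k)$ nodes and closed regions such that every strongly envy-equivalent BC protocol has at least $2^k-1$ cut nodes. Its if-else conditions can be evaluated in time polynomial in $k$ from the order of the marks.*

*Proof.* Consider the duel in which, $k$ times, agent 1 cuts the remaining piece and agent 2 keeps one part. Agent 1 receives what is left, so the value is $2^{-k}$. Apply Lemma 10. Its test can be evaluated by replaying the $2k$ moves, and the region of agent 1 is $\{M:M_2\ge1-2^{1-k}\}$.

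Take an equivalent BC protocol with $C$ cut nodes. In it, agent 1 can force envy less than $1$ towards agent 2 together with no envy towards anyone else. This implies $z_1>0$. By Lemma 9 she can force $z_1\ge1/(C+1)$, and hence $z_2-z_1\le1-2/(C+1)$. Equality of the regions gives

$$\max\Bigl(0,\;1-\frac2{C+1}\Bigr)\ge1-2^{1-k}>0,$$

so $C+1\ge2^k$. ∎

The next bounds are tight. Recall that an if-else node counts as one node, however long its condition is.

**Theorem 12.** *Fix $n\ge3$, with regions defined over hungry valuations. The worst-case size of the smallest strongly envy-equivalent BC protocol is:*

- *$2^{\Theta(s\log s)}$, over GCC protocols with at most $s$ nodes and closed regions;*
- *$2^{2^{\Theta(q)}}$, over ordinal RW protocols with at most $q$ queries and closed regions.*

*Proof.* **Upper bounds.** Take the finite tree $T$ from Lemma 3(1). The regions of $T^\circ$ are closed, so by Lemma 2(3) the BC protocol $T$ has the same profile. This proves the first upper bound.

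For the second, we prune $T$ further. Under the weak rule, put

$$S_v^i=\{(w,M):w\in W_v^i(E_i(M))\}.$$

Let $B_0=1$ and $B_{h+1}=4B_h^2$. Suppose that every path from $v$ has at most $h$ cuts. We claim that membership in $S_v^i$ is determined by the signs of all linear forms in $(w,M)$ with integer coefficients of absolute value at most $B_h$.

This is clear at a leaf, and it is preserved by the unions and intersections at choose nodes. At a cut node, suppose that the claim holds for the child with bound $B$, and substitute $(u,w_t-u)$ for the two new coordinates. Each form becomes $au+f(w,M)$, where $|a|\le2B$ and the coefficients of $f$ have absolute value at most $B$. The forms $u$ and $w_t-u$ are among these. The set of sign patterns that occur as $u$ varies is determined by the signs of the forms with $a=0$ and by the order of the roots $-f/a$ of the others. That order is determined by the signs of the forms $af'-a'f$, whose coefficients have absolute value at most $4B^2$. This proves the claim.

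There are at most $q+n$ variables, and $B_q=2^{2^{O(q)}}$. At each node we therefore need $H\le(2B_q+1)^{q+n}$ forms. By the standard bound on the number of faces of a hyperplane arrangement, these have at most $(2H+1)^{q+n}=2^{2^{O(q)}}$ sign patterns.

At each choose node $v$, for each agent $i$ and each sign pattern, keep one witnessing child $v'$ if there is one. If $i$ controls $v$, a witness is a child for which $S^i_{v'}$ contains the points with that pattern. Otherwise it is a child for which $S^i_{v'}$ misses them. Keep at least one child in any case, and delete the rest. By induction from the leaves, the sets $S_v^i$ at the remaining nodes are unchanged. The depth is at most $2q$, so $2^{2^{O(q)}}$ nodes remain.

**Lower bounds.** Let $\ell\ge2$, and let $A$ be any subset of the first $\ell$ primes. For $a\in A$, exchanging the duel of value $1/(a+1)$ gives one whose value has reciprocal $1+1/a$. A balanced combination of these duels and one of value $1/2$ has value $p_A$, where

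$$\frac1{p_A}=2+\sum_{a\in A}\Bigl(1+\frac1a\Bigr).$$

Its depth is $O(\log\ell)$, since the $\ell$-th prime is $O(\ell^2)$. In lowest terms, $1/p_A$ has denominator $\prod_{a\in A}a$. So we obtain $L=2^\ell$ distinct values in $(0,1/2]$. List the numbers $1-2p_A$ as $\mu_1<\dots<\mu_L$.

For each nonempty $I\subseteq\{1,\dots,L\}$, define a BC protocol $T_I$. Agent 1 chooses $t\in I$, and agent 2 then chooses between two branches. The first runs the duel of value $(1-\mu_t)/2$. The second runs the duel of value $(1-\mu_{L+1-t})/2$, with the pieces of agent 2 given to agent 3. Hence

$$G_1(T_I)=\{M:\ M_2\ge\mu_t\text{ and }M_3\ge\mu_{L+1-t}\text{ for some }t\in I\}.$$

The pairs $(\mu_t,\mu_{L+1-t})$ are pairwise incomparable, so these $2^L-1$ regions are distinct.

There are only $2^{O(S^2)}$ BC protocols with at most $S$ nodes, since each node can be described with $O(S)$ bits. So there is an $I$ such that every BC protocol in which agent 1 has region $G_1(T_I)$ has $\Omega(2^{\ell/2})$ nodes.

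By Lemma 3(2), this $T_I$ has the same guarantees as an ordinal RW protocol with $O(\log\ell)$ queries, whose regions are therefore closed. We may thus take $\ell=2^{\Omega(q)}$, which gives the second lower bound.

For the first, take $\ell=\lfloor\log_2d!\rfloor$. For large $d$, the tree $T_I$ has depth at most $d$, and its root has at most $d!$ children. Lemma 10 gives a GCC protocol with $O(d)$ nodes and closed regions, every BC equivalent of which has $\Omega(\sqrt{d!})$ nodes. ∎

## 4 Conclusions and Future Work

### 4.1 Conclusion

We have described BC protocols completely up to strong envy-equivalence. With three or more agents, each agent can independently be given any closed semilinear upper set as her region, and no other regions occur. For hungry agents, testing whether cuts coincide adds exactly the semilinear upper sets that are not closed. Numerical reports add nothing further, while access to coordinates removes every restriction.

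For fixed $n\ge3$, giving up these features has a definite cost even when it is possible. In the worst case the BC tree has size $2^{\Theta(s\log s)}$ when we start from a GCC protocol, and doubly exponential size when we start from an ordinal RW protocol.

### 4.2 Future Work

**Small envy-free trees.** Theorem 4 is an existence result that controls the number of cuts, but it gives no useful bound on the number of branches. Is there an envy-free BC protocol with binary choices and depth polynomial in $n$?

**Intervals of zero value.** We do not know whether GCC regions remain semilinear when guarantees are also required for valuations that are not hungry.

**Checking equivalence.** Remark 2 gives decidability for BC protocols. The exact complexity, asked about in [7], remains to be determined.
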